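# A Sharp Threshold on the Initial Gain for Mean Convergence of Recursive Least Squares Policy Iteration

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask how small the initial gain $B_0=\beta I$ must be for recursive least squares temporal difference learning to converge in the mean. Let $L$ be the largest norm of the basis vector and $\gamma$ the discount factor. If $\beta L^2(1-\sqrt{1-\gamma^2})<2$, the estimate converges in the mean on every positive Harris chain, from almost every initial state. For a linear value function it does so at the parametric rate, with no assumption on the speed of mixing. The condition is sharp for Chebyshev bases of every degree and dimension. With any larger gain, on every noisy problem whose transition density is bounded below, the mean error is infinite at all large sample sizes. The same threshold governs approximate policy iteration.**

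## I. INTRODUCTION

Least squares temporal difference learning (LSTD) is usually computed by a recursion started from a gain matrix $B_0=\beta I$. The constant $\beta$ affects neither the almost sure limit nor the asymptotic distribution, and it is commonly left to tuning.

[1] builds a recursive least squares approximate policy iteration (RLSAPI) algorithm on this recursion for continuous state and action spaces. It suggests a small $\beta$ without saying how small, and asserts convergence in the mean. The proof of its Corollary 4.1 passes from almost sure to mean convergence by treating the estimates as bounded on a compact state space. However, each update divides by a random number that can be arbitrarily close to zero. For which $\beta$ is the conclusion true?

The answer involves the constant
$$\kappa=\frac{1-\sqrt{1-\gamma^2}}{2}.$$
For Chebyshev polynomials of degree $N$ in each of $d$ variables, noisy contributions, and any transition density bounded above and below, we prove that mean convergence holds **if and only if**
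$$\beta\le \frac{1}{\kappa(2N+1)^d}.$$
The threshold does not depend on the dynamics or the contributions. The convergence half extends to all continuous bases. The divergence half shows that, under the same assumptions on density and noise, unregularized LSTD has infinite mean for every Lipschitz basis with at least two functions.

Section II discusses earlier work, and section III gives the algorithm and two lemmas. Section IV proves the convergence and divergence theorems. Section V derives the exact threshold and applies it to RLSAPI. Section VI treats the linear quadratic experiment of [1], and section VII concludes.

## II. LITERATURE REVIEW

### A. Convergence of LSTD

[2], [3], [4] prove almost sure convergence on finite chains, and [4] studies the initial gain experimentally. [5] shows that the limiting matrix is invertible for every $\gamma<1$, and [6] studies the asymptotic variance.

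Finite-sample bounds such as [7], [8], [9], [10] hold with high probability. They do not control the unmodified estimate on the exceptional event. Bounds in expectation are available for stochastic approximation versions of temporal difference learning under geometric mixing [11].

The closest work is [7]. It sets the last feature vector of the trajectory to zero so that the empirical Bellman operator contracts. Our threshold measures exactly how much regularization that last vector requires when it is kept.

| | Estimator | Ergodic assumption | Guarantee |
|---|---|---|---|
| [2], [3], [4] | standard | finite chain | almost sure |
| [7] | modified | exponential mixing | high probability |
| [8], [9] | standard | exponential mixing | high probability |
| Theorem 4.1 | standard | positive Harris only | mean, exact rate |

Fig. 1. Some guarantees for the out-of-sample error of single-trajectory LSTD

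### B. Moments of least squares estimators

Exactly identified instrumental variable estimators have no mean in the classical Gaussian model [12], and [13] modifies a related estimator to obtain moments. Since LSTD is an instrumental variable method [2], heavy tails are a natural suspicion. The threshold is a different phenomenon, caused by consecutive transitions sharing a state. With independently sampled transitions, no fixed gain works (section IV-B).

Our convergence proof uses self-normalization in stochastic regression [14], [15]. Lemma 3.1 is a pathwise relative of the Dirichlet form identity in [16]. The stopping rule in section V follows the idea of sampling until the observed information is large [17].

## III. ALGORITHM AND RELATED PRELIMINARIES

### A. Policy evaluation

Let the post-decision state space $\mathcal S\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $0<\gamma<1$. Under a fixed policy the states $S_1,S_2,\dots$ form a positive Harris chain with kernel $P$ and invariant probability $\mu$. The contributions $C_i$ are uniformly bounded. Given the past, the law of $(C_i,S_{i+1})$ depends only on $S_i$.

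The basis $\phi:\mathcal S\to\mathbb R^F$ is continuous, with components linearly independent in $L^2(\mu)$. Write $\phi_i=\phi(S_i)$ and $L=\max_{\mathcal S}|\phi|$, where $|\cdot|$ is the Euclidean norm. We also write $|v|_W^2=v^TWv$. The value function is *linear* if it equals $\phi^T\theta$ for some $\theta$. The letter $K$ denotes constants independent of the sample size.

### B. Algorithm details

Starting from a fixed $\theta_0$ and $B_0=\beta I$, the inner loop of RLSAPI computes
$$\begin{aligned}
D_m&=1+(\phi_m-\gamma\phi_{m+1})^TB_{m-1}\phi_m,\\
\theta_m&=\theta_{m-1}+D_m^{-1}\big(C_m-(\phi_m-\gamma\phi_{m+1})^T\theta_{m-1}\big)B_{m-1}\phi_m,\\
B_m&=B_{m-1}-D_m^{-1}B_{m-1}\phi_m(\phi_m-\gamma\phi_{m+1})^TB_{m-1}.
\end{aligned}\tag{1}$$
Put $\lambda=1/\beta$. The Sherman–Morrison formula gives $\theta_m=H_m^{-1}b_m$ and $D_m=\det H_m/\det H_{m-1}$, where
$$H_m=\lambda I+\sum_{i=1}^m\phi_i(\phi_i-\gamma\phi_{i+1})^T,\qquad b_m=\lambda\theta_0+\sum_{i=1}^m\phi_iC_i .$$
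We use this formula to define $\theta_m$ whenever $H_m$ is invertible. The case $\lambda=0$ is unregularized LSTD.

Let $A=\mathbb E_\mu\phi_1(\phi_1-\gamma\phi_2)^T$. It is invertible because $v^TAv\ge(1-\gamma)\mathbb E_\mu(v^T\phi_1)^2$. The laws of large numbers for Harris chains [18] and for bounded martingale differences give, from every initial state,
$$\theta_m\to\theta^*:=A^{-1}\mathbb E_\mu\phi_1C_1\quad\text{almost surely.}$$

### C. A pathwise identity

Note that $\kappa(1-\kappa)=\gamma^2/4$, and put $\rho=\sqrt{\kappa/(1-\kappa)}<1$.

**Lemma 3.1 (Telescoping):** Let $Q=\sum_{i=1}^m u_i(u_i-\gamma u_{i+1})$ for real $u_1,\dots,u_{m+1}$. Then
$$Q=(1-\kappa)\sum_{i=1}^m(u_i-\rho u_{i+1})^2+\kappa u_1^2-\kappa u_{m+1}^2.\tag{2}$$
For $\kappa<t<1-\kappa$, the number $\eta_t=1-t-\gamma^2/(4t)$ is positive and
$$Q\ge\eta_t\sum_{i=1}^m u_i^2-t\,u_{m+1}^2.\tag{3}$$

*Proof:* For (2), sum the identity
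$$u^2-\gamma uv=(1-\kappa)(u-\rho v)^2+\kappa(u^2-v^2).$$
For (3), sum $u^2-\gamma uv\ge\eta_tu^2+t(u^2-v^2)$, which follows from $\gamma uv\le\gamma^2u^2/(4t)+tv^2$. Finally, $t\eta_t=(t-\kappa)(1-\kappa-t)>0$. ∎

### D. Excitation of positive Harris chains

Let $G_m=\sum_{i\le m}\phi_i\phi_i^T$, with smallest eigenvalue $g_m$. Call the chain *diffuse* if, for some $\delta>0$, every $P(s,\cdot)$ dominates $\delta$ times Lebesgue measure on $\mathcal S$.

**Lemma 3.2 (Excitation):** For $\mu$-almost every initial state,
$$\mathbb P(g_m<r)\le K(r/m)^q\qquad(1\le r\le m)\tag{4}$$
holds with $q=1$, where $K$ may depend on that state. If the chain is Feller or diffuse, (4) holds for every $q\ge1$, uniformly in the initial state.

*Proof:* Choose $F$ points in the support of $\mu$ whose feature vectors are independent. They have disjoint relatively open neighborhoods $U_j$ such that $\sum_j\phi(s_j)\phi(s_j)^T\succeq cI$ whenever $s_j\in U_j$, for some $c>0$. Thus $g_m\ge ck$ once each $U_j$ has been visited $k$ times. By Markov's inequality with $k=\lceil r/c\rceil$, it suffices to bound the $L^q$ norm of the time of the $k$-th visit by $Kk$.

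By [18, Theorem 11.1.4], a set of full $\mu$-measure is a countable union of regular sets. From a regular set, the expected time to enter any given set of positive measure is bounded uniformly in the starting point. Choose a regular $R_j\subset U_j$ with $\mu(R_j)>0$. From almost every state the first visit to $R_j$ has finite mean, and later gaps between visits have uniformly bounded means. This proves the case $q=1$.

For a Feller chain, the functions $\sum_{n=1}^{n_0}P^n(\cdot,U_j)$ are lower semicontinuous and increase with $n_0$. By irreducibility they are eventually positive at each point. By compactness one of them has a positive lower bound. For a diffuse chain this holds with $n_0=1$. In both cases the gaps between visits have uniformly geometric tails, and Minkowski's inequality applies. ∎

## IV. CONVERGENCE RESULTS AND PROOFS

### A. Mean convergence for a small gain

Put $\varepsilon_i=C_i-(\phi_i-\gamma\phi_{i+1})^T\theta^*$ and $\Gamma=\mathbb E_\mu\varepsilon_1^2\phi_1\phi_1^T$. Let $Z\sim\mathcal N(0,A^{-1}\Gamma A^{-T})$.

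**Theorem 4.1 (Mean convergence for a fixed policy):** Suppose $\beta\kappa L^2<1$. Then $D_m>0$ on every path. For $\mu$-almost every initial state and every $1\le p<2$,
$$\mathbb E|\theta_m-\theta^*|^p\to0.$$
If the value function is linear, then also
$$m^{p/2}\,\mathbb E|\theta_m-\theta^*|^p\to\mathbb E|Z|^p.$$
If the chain is Feller or diffuse, these conclusions hold for every initial law and every finite $p\ge 1$.

*Proof:* Choose $t\in(\kappa,1-\kappa)$ with $tL^2<\lambda$. Applying (3) to $u_i=v^T\phi_i$ gives
$$v^TH_mv\ge c_0\,v^T(I+G_m)v\quad\text{for all }v,\tag{5}$$
where $c_0=\min(\lambda-tL^2,\eta_t)$. A real matrix with positive definite symmetric part has positive determinant, so $D_m>0$. By (5) and Cauchy–Schwarz, every vector $b$ satisfies
$$|H_m^{-1}b|^2\le\frac{|b|^2_{(I+G_m)^{-1}}}{c_0^2(1+g_m)}.$$
Let $W_m=\sum_{i\le m}\phi_i\varepsilon_i$. We have $|\sum_i\phi_iC_i|^2_{(I+G_m)^{-1}}\le\sum_iC_i^2$ and $H_m(\theta_m-\theta^*)=\lambda(\theta_0-\theta^*)+W_m$. Hence
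$$|\theta_m|^2\le Kc_0^{-2}X_m,\qquad m|\theta_m-\theta^*|^2\le Kc_0^{-2}Y_m,\tag{6}$$
where
$$X_m=\frac m{1+g_m},\qquad Y_m=X_m\big(1+|W_m|^2_{(I+G_m)^{-1}}\big).$$

Since $X_m\le m$, (4) gives $\mathbb P(X_m>y)\le Ky^{-q}$ for all $y\ge1$. So $|\theta_m|^p$ is uniformly integrable for $p<2q$. With almost sure convergence, this proves the first limit.

If the value function is linear, its parameter is $\theta^*$. Bellman's equation then makes the $\varepsilon_i$ martingale differences, bounded by some $\sigma$. By [15, Theorem 1], for fixed $r>0$, with probability at least $1-\delta$ and simultaneously for all $m$,
$$|W_m|^2_{(rI+G_m)^{-1}}\le\sigma^2\big(F\log(1+mL^2/r)+2\log(1/\delta)\big).\tag{7}$$
Fix $y\ge2$ and take $\delta=y^{-q}$.

If $y\le m$, take $r=m/y$. Outside an event of probability $Ky^{-q}$, both (7) and $g_m\ge r$ hold. Then $X_m\le y$ and $I+G_m\succeq(rI+G_m)/2$, so $Y_m\le Ky\log y$.

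If $y>m$, the same bound follows from (7) with $r=1$ and $X_m\le m$. Therefore
$$\sup_m\mathbb P(Y_m>Ky\log y)\le Ky^{-q}.\tag{8}$$
It follows that $(\sqrt m|\theta_m-\theta^*|)^p$ is uniformly integrable for $p<2q$.

The conditional covariances of the bounded increments of $W_m$ average to $\Gamma$, and $H_m/m\to A$. The martingale central limit theorem gives $\sqrt m(\theta_m-\theta^*)\Rightarrow Z$, which proves the second limit. ∎

*Remark:* The second limit can fail at $p=2$ on a positive Harris chain. On $\mathcal S=[0,1]$ take $\phi(s)=(2s-1)_+$, $\theta_0=0$ and independent fair contributions $\pm1$, so that $\theta^*=0$. Let $m_j=2^{4^j}$. From state 1, with probability $p_j=2^{-j}/m_j$, the chain makes a deterministic excursion through $m_j$ states of $[0,1/2]$ and returns. Otherwise it stays at 1. All unused states lead to 1.

The mean return time is 2. Starting at 1, for each $k\le m_j/4$, the $k$-th visit therefore occurs by time $m_j$ with probability at least $1/2$. So there are exactly $k$ visits by that time with probability at least $p_j/2$. Consequently
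$$m_j\mathbb E\theta_{m_j}^2\ge2^{-j-1}\sum_{k\le m_j/4}\frac k{(\lambda+k)^2}\to\infty.$$

### B. Infinite mean for a large gain

From now on $F\ge2$.

**Definition 4.1 (Nodal direction):** A unit vector $e$ is *nodal* if the vectors $\phi(s)$ at the zeros of $e^T\phi$ span $e^\perp$. Let $\ell$ be the supremum of $\|e^T\phi\|_\infty$ over nodal directions.

Any $F-1$ independent feature vectors determine a nodal direction, so $0<\ell\le L$.

**Definition 4.2 (Noisy contributions):** The contributions are *noisy* if $C_i=c(S_i,S_{i+1})+\xi_i$ and one of the following holds.

- (N1) The $\xi_i$ are i.i.d., nonconstant and independent of the chain.
- (N2) The $\xi_i$ vanish, $\phi$ and $c$ are real analytic near $\mathcal S$ and $\mathcal S^2$, and $c(s,s')$ is not of the form $(\phi(s)-\gamma\phi(s'))^T\theta$.

The last requirement only excludes problems whose temporal difference errors can be made identically zero.

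**Theorem 4.2 (Infinite mean):** Suppose $\phi$ is Lipschitz, the chain is diffuse, $S_1\sim\mu$, and the contributions are noisy. If $0\le\lambda<\kappa\ell^2$, there is $m_0$ such that for every $m\ge m_0$,
$$\liminf_{t\to\infty}\ t\,\mathbb P(H_m\text{ is invertible and }|\theta_m|>t)>0.$$
In particular $\mathbb E|\theta_m|=\infty$. Under (N1), $m_0$ depends only on $\phi$, $\gamma$ and $\lambda$.

**Lemma 4.1 (Crossing):** Let $J$ be a segment in a convex body $\Omega$. Let $h$ be Lipschitz on a relative neighborhood $O$ of $J$, with opposite signs at the ends of $J$. Then $\{\omega\in O:0<|h(\omega)|<\epsilon\}$ has volume at least $\epsilon/K$ for small $\epsilon$.

*Proof:* Fix a small $\eta>0$. The parallel segments $(1-\eta)J+\eta\omega$, $\omega\in\Omega$, lie in $O$, and their endpoint values have opposite signs and are bounded away from zero. Each meets the set in length at least $\epsilon/\mathrm{Lip}(h)$. Their projection along $J$ has positive measure, so Fubini's theorem applies. ∎

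*Proof of Theorem 4.2:* We construct paths that determine all components of $\theta_m$ but one, and make the equation for that component singular.

*Step 1: A scalar sign change.* Choose a nodal $e$ and a state $s^*$ such that $u=e^T\phi$ satisfies $u(s^*)>0$ and $\kappa u(s^*)^2>\lambda$. Let $a=a_1,a_2,\dots,a_{F-1}$ be zeros of $u$ whose feature vectors span $e^\perp$. Fix $n\ge1$ with $\kappa(1-\rho^{2n})u(s^*)^2>\lambda$. By continuity there are states $r_0,\dots,r_{n-1}$ with $u(r_i)=\rho^{n-i}u(s^*)$.

Consider the path
$$a,\ x,\ x',\ a,\ y,\ y',\ a,\ r_0,\dots,r_{n-1},\ z,\tag{9}$$
in which the states $x,x',y,y',z$ are free. Let $h$ be $\lambda$ plus the sum of $u(s)(u(s)-\gamma u(s'))$ over its transitions $(s,s')$. Then
$$h=h_1(x,x')+h_1(y,y')+h_0(z),$$
where $h_1(x,x')=u(x)^2-\gamma u(x)u(x')+u(x')^2$ and $h_0$ collects the remaining terms. By (2),
$$h_0(s^*)=\lambda-\kappa(1-\rho^{2n})u(s^*)^2<0,\qquad h_0(a)\ge\lambda+\kappa u(r_0)^2>0.$$

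*Step 2: Reduction to the scalar equation.* Precede (9) by $k$ self-transitions at each of $a_{F-1},\dots,a_1$. Add fewer than $F-1$ further self-transitions at $a_1$ so that the total number of transitions is $m$. Thus $k\to\infty$ as $m\to\infty$.

Decompose $H=H_m$ and $b=b_m$ along $\mathbb Re\oplus e^\perp$. Since $u(a_j)=0$, we have $H_{ee}=h$, and $H_{e\perp}$ and $H_{\perp e}$ do not depend on $m$. Moreover,
$$H_{\perp\perp}=kR+O(1),\qquad R=(1-\gamma)\sum_j\phi(a_j)\phi(a_j)^T,$$
and $R$ is positive definite on $e^\perp$. Whenever $H_{\perp\perp}$ is invertible, define
$$\hat h=H_{ee}-H_{e\perp}H_{\perp\perp}^{-1}H_{\perp e},\qquad \hat f=b_e-H_{e\perp}H_{\perp\perp}^{-1}b_\perp.$$
If also $\hat h\ne0$, then $H_m$ is invertible and
$$e^T\theta_m=\hat f/\hat h.\tag{10}$$
On our paths $\hat h=h+O(1/k)$, uniformly in the free states.

For fixed large $m$, the function $\hat h$ is Lipschitz on a neighborhood of these paths in $\mathcal S^{m+1}$. The law of $(S_1,\dots,S_{m+1})$ dominates a positive multiple of Lebesgue measure, because $\mu=\mu P$ and the chain is diffuse. It remains to keep $\hat f$ away from zero where $\hat h$ changes sign.

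*Step 3: The numerator under (N1).* Let $J$ be the segment on which $x=x'=y=y'=a$ and $z$ runs from $a$ to $s^*$. For large $m$, $\hat h$ has opposite signs at its ends. On $J$ the coefficient of $\xi_m$ in $\hat f$ is $u(r_{n-1})+O(1/k)$, so it is bounded away from zero near $J$.

Since $\xi_m$ is nonconstant, some $\eta>0$ satisfies $\mathbb P(|\xi_m-v|\ge\eta)\ge\eta$ for all real $v$. Given any path near $J$ and the other noises, $|\hat f|$ therefore exceeds a fixed positive constant with probability at least $\eta$. Lemma 4.1 and (10) prove the theorem in this case.

*Step 4: The numerator under (N2).* Put
$$w=R^{-1}\sum_j\phi(a_j)c(a_j,a_j)\in e^\perp,\qquad \tilde c(s,s')=c(s,s')-(\phi(s)-\gamma\phi(s'))^Tw.$$
We have $H_{\perp\perp}^{-1}b_\perp\to w$. Hence $\hat f$ converges, uniformly in the free states, to $\lambda e^T\theta_0$ plus the sum of $u(s)\tilde c(s,s')$ along (9). This limit has the form
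$$f=f_1(x,x')+f_1(y,y')+f_0(z),\qquad f_1(x,x')=u(x)\tilde c(x,x')+u(x')\tilde c(x',a).$$
We claim that $h=0$, $\nabla h\ne0$ and $f\ne0$ at some interior point of $\mathcal S^5$.

On the interiors of their domains, $h_1$ and $-h_0$ take all small positive values. By Sard's theorem, choose a small $v>0$ such that $v$ is a regular value of $h_1$ and $-2v$ is a regular value of $h_0$. This gives a point of $\{h=0\}$ at which each of the three summands of $h$ has nonzero gradient.

Suppose $f$ vanishes on $\{h=0\}$ near this point. Along that hypersurface $\nabla f=\alpha\nabla h$. The multiplier $\alpha$ depends only on $z$, since $\nabla f_0(z)=\alpha\nabla h_0(z)$. Keeping $z$ fixed, we can move $(x,x')$ through an open set and adjust $(y,y')$ to keep $h=0$. So $f_1-\alpha h_1$ is constant on an open set. It is analytic and vanishes at $(a,a)$, so it vanishes everywhere.

With $c'(s,s')=\tilde c(s,s')-\alpha(u(s)-\gamma u(s'))$, this says
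$$u(x)c'(x,x')+u(x')c'(x',a)=0.$$
Setting $x=a$ shows that the second term is identically zero. Then so is the first, and analyticity gives $c'=0$. Thus $c(s,s')=(\phi(s)-\gamma\phi(s'))^T(w+\alpha e)$, contrary to (N2). This proves the claim.

Take a short segment $J$ through the claimed point on which $h$ changes sign and $f$ has no zero. For all large $m$ the same holds for $\hat h$ and $\hat f$. By continuity, $|\hat f|$ is bounded below on a neighborhood of $J$ in $\mathcal S^{m+1}$. Lemma 4.1 and (10) finish the proof. ∎

Two remarks are in order. First, the responsible paths are rare. By (3) with $t=\gamma/2$, the matrix $H_m$ can be nearly singular only if $g_m$ is bounded. By (4) this has probability $O(m^{-q})$ for every $q$, which explains why high-probability analyses do not see the threshold.

Second, suppose the transitions are sampled independently from $\mu\otimes P$, under (N1). In place of (9) we may use $n$ copies of a transition $(x,z)$ with $0<u(x)<\gamma u(s^*)$. Then $h=\lambda+nu(x)(u(x)-\gamma u(z))$ changes sign in $z$ for large $n$, whatever $\lambda$ is. Steps 2 and 3 give an infinite mean for every gain.

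## V. THE EXACT THRESHOLD FOR CHEBYSHEV BASES

### A. Chebyshev polynomials

On $[-1,1]$ let $\phi=(1,\sqrt2T_1,\dots,\sqrt2T_N)$, $N\ge1$, which is orthonormal for the arcsine law. Then $L^2=2N+1$, attained at $s=1$, and
$$\phi(1)^T\phi(\cos\vartheta)=\frac{\sin((N+\frac12)\vartheta)}{\sin(\vartheta/2)}.$$
This vanishes at the $N$ distinct states $\cos(2\pi j/(2N+1))$, $1\le j\le N$. Feature vectors at $N+1$ distinct states are independent, so $\phi(1)/L$ is nodal and $\ell=L$.

For the tensor product basis on $[-1,1]^d$, use the grid formed from these $N$ states and 1. Its feature vectors form a basis, and $\phi(1,\dots,1)$ is orthogonal to all the others. Hence
$$\ell^2=L^2=(2N+1)^d.$$

**Theorem 5.1 (Exact threshold):** Let $\phi$ be a polynomial basis with $\ell=L$. Suppose the transition density lies between two positive constants, $S_1\sim\mu$, and the contributions are noisy. Then
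$$\mathbb E|\theta_m-\theta^*|\to0\quad\Longleftrightarrow\quad\beta\kappa L^2\le1.$$
If the value function is linear, $\sqrt m\,\mathbb E|\theta_m-\theta^*|$ converges to $\mathbb E|Z|$ when $\beta\kappa L^2\le1$. Otherwise it is infinite for all large $m$.

*Proof:* By Theorems 4.1 and 4.2, only $\lambda=\kappa L^2$ remains. For a unit vector $v$ and $u_i=v^T\phi_i$, identity (2) gives
$$v^TH_mv=\kappa(L^2-u_{m+1}^2)+\kappa u_1^2+(1-\kappa)\sum_{i=1}^m(u_i-\rho u_{i+1})^2.$$
These terms are nonnegative and cannot all vanish. So $\sigma_m=\min_{|v|=1}v^TH_mv$ is positive. For each fixed $m$, compactness bounds it away from zero over all paths.

Suppose $\sigma_m\le\epsilon$, and take a minimizer with $u_{m+1}\ge0$. Then
$$L-u_{m+1}\le K\epsilon,\qquad|Lv-\phi_{m+1}|\le K\sqrt\epsilon,\qquad|u_{m+1-i}-\rho^iL|\le K\sqrt\epsilon$$
for $1\le i\le m$. It follows that $|\phi_{m+1}|\ge L-K\epsilon$ and
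$$|\phi(S_{m+1-i})^T\phi_{m+1}-\rho^iL^2|\le K\sqrt\epsilon.\tag{11}$$
Fix such a last state. For small $\epsilon$, the polynomial $s\mapsto\phi(s)^T\phi_{m+1}-\rho^iL^2$ is at least $(1-\rho)L^2/2$ at that state.

Let $D$ bound the degrees of the basis. By [19], a nonzero polynomial $\psi$ of degree at most $D$ satisfies
$$\mathrm{vol}\{s\in\mathcal S:|\psi(s)|\le\tau\|\psi\|_\infty\}\le4d\,\tau^{1/D}\mathrm{vol}(\mathcal S).$$
So (11) confines each $S_{m+1-i}$ to a set of volume at most $K\epsilon^{1/(2D)}$. For $m>j$, the last $j+1$ states have a joint density bounded independently of $m$. Hence
$$\mathbb P(\sigma_m\le\epsilon)\le K_j\epsilon^{j/(2D)}\qquad(m>j).$$
Every moment of $1/\sigma_m$ is therefore bounded uniformly in $m$.

By (3) with $t=\gamma/2$, unit vectors also satisfy $v^TH_mv\ge(1-\gamma)v^TG_mv-L^2$. Thus (5) and (6) hold with the random constant $c_0^{-1}=K(1+1/\sigma_m)$. The tail bounds for $X_m$ and $Y_m$ did not involve $\beta$, and here they hold for every $q$. Hölder's inequality gives the uniform integrability needed to finish as in Theorem 4.1. ∎

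[1, Section V] multiplies the Chebyshev polynomials by $(1-s^2)^{-1/4}f(s)^{-1/2}$, where $f$ is a smooth positive invariant density on $[-1,1]$. This preserves the zeros above and makes $\ell$ arbitrarily large on compact subintervals. The proof of Theorem 4.2 can be confined to paths in such a subinterval. For that basis, on a diffuse chain under (N1), no gain gives mean convergence.

### B. Mean convergence of RLSAPI

RLSAPI restarts (1) under policy $\pi_n$ and runs it for $M_n$ steps to obtain $\hat V_n=\phi^T\theta_{M_n}$. It then takes $\pi_{n+1}$ greedy for $\hat V_n$. As in [1], we assume that greedy policies can be selected measurably and that every policy has a linear value function. Every policy satisfies section III-A, with a common bound on contributions.

**Corollary 5.1 (Mean convergence of RLSAPI):**

(a) Suppose every inner loop satisfies the hypotheses of Theorem 5.1 with (N1) and common density bounds. For any deterministic $M_n\to\infty$, we have $\mathbb E\|\hat V_n-V^*\|_\infty\to0$ if and only if $\beta\kappa L^2\le1$.

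(b) For an arbitrary basis and arbitrary positive Harris chains, suppose $\beta\kappa L^2<1$. End inner loop $n$ at the first $m\ge1$ with $g_m\ge n\log(m+1)$. Then every loop terminates almost surely, and $\mathbb E\|\hat V_n-V^*\|_\infty=O(n^{-1/2})$ for any initial states.

*Proof:* The standard estimate for approximate policy iteration [20, Section 6.2] is
$$\|V^{\pi_{n+1}}-V^*\|_\infty\le\gamma\|V^{\pi_n}-V^*\|_\infty+\frac{2\gamma}{1-\gamma}\|\hat V_n-V^{\pi_n}\|_\infty.\tag{12}$$
The policy values, and hence their parameters, are uniformly bounded.

In (a), if $\beta\kappa L^2\le1$, the constants in (4), (6), (8) and the moment bounds for $1/\sigma_m$ are common to all policies. So $\mathbb E\|\hat V_n-V^{\pi_n}\|_\infty\le KM_n^{-1/2}$, and (12) gives convergence. If $\beta\kappa L^2>1$, Theorem 4.2 applies conditionally on $\pi_n$ with a common $m_0$. The mean error is infinite once $M_n\ge m_0$.

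In (b), each loop terminates because $g_m/m$ has a positive limit. Inequality (7) with $r=1$ holds for all $m$ simultaneously, so it holds at the stopping time. With (6), it gives
$$\|\hat V_n-V^{\pi_n}\|_\infty^2\le K\big(1+\log(1/\delta)\big)/n$$
with probability at least $1-\delta$, where $K$ does not depend on the policy. Integrate this tail bound and apply (12). ∎

## VI. THE LINEAR QUADRATIC EXPERIMENT

The experiment in [1] has dynamics $s'=0.9(s+x)+w$ with standard normal $w$, contribution $-s^2-x^2$, and basis $\phi(y)=(1,y,y^2)$. Here the conclusion holds at every sample size, including the value 1000 used there.

**Proposition 6.1 (No gain suffices):** Fix a policy $x=a+bs$ with $0<|0.9(1+b)|<1$, and start from its invariant law. Let $\phi^T\theta_0$ be concave, for example zero. Then $\mathbb E|\theta_m|=\infty$ for every $\beta>0$ and every $m\ge1$.

*Proof:* The post-decision path has a positive continuous density. The contribution is a strictly concave quadratic $c^T\phi(z)$ in the next post-decision state $z$. So the vector $\nu$ formed by the last two components of $c+\gamma\theta_0$ is nonzero. Choose $t\ne0$ with $(t,t^2)$ not parallel to $\nu$.

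Consider the paths $S_1=\dots=S_m=t$, $S_{m+1}=z$, and put $v=\phi(t)$. Then $B_{m-1}v=\omega v$ for some $\omega>0$, and $\theta_{m-1}=\theta_0+\alpha v$ for some $\alpha$. The denominator
$$D_m=1+\omega\big(|v|^2-\gamma(1+tz+t^2z^2)\big)$$
is strictly concave in $z$ and positive at $z=t$, so it has two simple roots.

The temporal difference error in (1) is a polynomial of degree at most two in $z$. Its coefficients of $(z,z^2)$ are $\nu+\gamma\alpha(t,t^2)$. It is not a multiple of $D_m$, so it is nonzero at one of the roots. Near the corresponding path, $|\theta_m|\ge(K|D_m|)^{-1}-K$. Lemma 4.1 gives the claim. ∎

## VII. CONCLUSION AND DISCUSSIONS

The initial gain decides whether recursive LSTD converges in the mean. Since $\kappa<1/2$, the choice $\beta\le2/L^2$ satisfies Theorem 4.1 for every discount factor and requires no knowledge of the dynamics. With a linear value function, it gives the asymptotic mean error predicted by the central limit theorem on every positive Harris chain, from almost every initial state. For Chebyshev bases, the exact boundary is $\beta=1/(\kappa L^2)$.

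For a basis with $\ell<L$, our results do not decide the range $1/(\kappa L^2)\le\beta\le1/(\kappa\ell^2)$. The divergence theorem also uses a random initial state, and a fixed initial state may allow a larger gain. We leave these two cases open.
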